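\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\G}{\mathcal G}
\newcommand{\PT}{\mathcal P_T}
\newcommand{\PU}{\Pi_U}
\newcommand{\Pp}{\Pi_\perp}
\newcommand{\Xs}{X^\star}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Threshold for Convex Recovery of Random Low-Rank States\\
from Pauli Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for quantum tomography from random Pauli measurements ask for
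$rn\,\mathrm{polylog}(n)$ observations of an $n\times n$ state of rank $r$, yet
low-memory solvers are run with a small multiple of $rn$. We determine how far the
sample size can be reduced for typical states. Let the range of the state be
uniformly random, real or complex, let $r\le n^c$ for a small absolute constant
$c$, and let $n\to\infty$. With probability tending to one, nuclear norm
minimization recovers the state from $(6+\epsilon)rn$ random Pauli expectation
values and fails to recover it from $(6-\epsilon)rn$. Singular value projection,
with exact projections and a suitable small step-size, is locally linearly
convergent above $2rn$ and is not below it. The main step is to show that the
least-squares dual certificate, a Pauli sum with dependent coefficients, has a
semicircular spectrum without outliers on the complement of the state.
\end{abstract}

\section{Introduction}

In compressed quantum tomography, a positive semidefinite matrix $\Xs$ of size
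$n=2^q$ and rank $r\ll n$ is observed through
\[
 y=\A\Xs,\qquad (\A X)_j=\tr(P_jX),\quad j=1,\dots,p,
\]
where the $P_j$ are random Kronecker products of Pauli matrices
\cite{GLFBE,FGLE}. One may estimate $\Xs$ by the convex program
\begin{equation}\label{eq:convex}
 \underset{X=X^*}{\text{minimize}}\quad \|X\|_*\qquad\text{subject to}\quad \A X=y,
\end{equation}
with or without the constraint $X\succeq0$. One may instead minimize
$f(X)=\|\A X-y\|_2^2$ over matrices of rank at most $r$, for instance by singular
value projection (SVP) \cite{SVP}.

Becker, Cevher and Kyrillidis \cite{BCK} showed how to run SVP on the factors of
the iterate, in memory $O(rn+p)$. Their analysis needs the rank restricted
isometry property (R-RIP), which Liu \cite{Liu} established for $p$ of order
$rn\log^6n$. Their experiments use far fewer samples: $p=4rn$ on 8 qubits and
$p=5n$ on 16. In a further comparison they find the convex estimator markedly less
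accurate than SVP. This raises two questions. Can any guarantee hold when $p/(rn)$
is a constant? And is there a range of constants in which the convex estimator
must fail?

The published theory for Pauli measurements does not, to our knowledge, reach this
regime; see \cite{QWZ} for a recent review. Gross \cite{Gross} proved that
$O(rn\log^2n)$ samples suffice for each fixed state, and that some states need a
logarithmic factor. Exact constants are known for Gaussian measurements, where at
small rank the convex program needs three times the number of degrees of freedom
\cite{OH,CRPW,ALMT}. Universality results extend Gaussian predictions to
independent entries \cite{OT}, to independent rows under tail assumptions
\cite{ASH}, and to nearly deterministic designs with separable penalties
\cite{DSL}. They do not apply here. A Pauli measurement contains only $2q$ random
bits, the penalty is not separable, and for some states the Gaussian prediction is
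false.

In this paper we answer both questions for states whose range is uniformly random,
with $r\le n^c$ and $n\to\infty$. The nonzero eigenvalues are arbitrary. We prove
that \eqref{eq:convex} has a sharp threshold at
\[
 p=6rn.
\]
Above it, recovery is exact, and it is stable up to a factor polynomial in $r$ and
$\log n$. Below it, we construct a positive semidefinite matrix with the same data
and smaller trace. Thus all logarithms can be removed from the sample size, and
for the convex program the constant 6 cannot be lowered. We also show that local
linear convergence of SVP, with exact projections and a small step-size, sets in
at $p=2rn$. The sample sizes $4rn$ and $5n$ used in \cite{BCK} lie between the two
thresholds.

We use the least-squares dual certificate that Cand\`es and Recht \cite{CR}
analyzed for Gaussian measurements. In their setting its coefficients are
independent of the matrix block whose norm must be bounded. Here there is no such
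independence, and for the same reason the semicircle law for Pauli sums with
independent terms \cite{CDBBT} cannot be applied. What replaces independence is a
symmetry that forces the certificate to be flat in the Pauli basis. We combine it
with established techniques: leave-one-out analysis of dual certificates
\cite{DC}, the resolvent calculation for sample covariance matrices \cite{BZ}, and
recursive moment estimates \cite{LS}.

\section{Preliminary material}

Notation: $\K$ is $\R$ or $\C$, and $\HH$ is the real space of $n\times n$
Hermitian matrices over $\K$, with $\ip XZ=\tr(XZ)$. All optimization is over
$\HH$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$
and $\|\cdot\|_*$. We put $\tau=\frac1n\tr$ and
\[
 L=r\log^4n .
\]
The semicircle law on $[-2,2]$ is $\mu_{\rm sc}$, and ``w.h.p.'' means with
probability tending to one as $n\to\infty$.

\subsection{Pauli strings and the R-RIP}

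A \emph{string} is one of the $n^2$ Kronecker products of $q$ matrices from
$\{I,\sigma_x,\sigma_y,\sigma_z\}$. Strings satisfy $P^T=\pm P$ and
$PQP=\chi(P,Q)Q$ with $\chi(P,Q)=\chi(Q,P)=\pm1$. The functions $\chi(\cdot,Q)$
are orthonormal for the uniform measure on strings. For complex matrices $X$ and
$Z$,
\begin{equation}\label{eq:parseval}
 X=\sum_Q\tau(QX)\,Q,\qquad \sum_Q\tr(QX)\tr(QZ)=n\tr(XZ).
\end{equation}
Exactly $n(n+1)/2$ strings are real. The others are purely imaginary and are
orthogonal to all real symmetric matrices. We need only the upper half of the
R-RIP, at rank one.

\begin{theorem}[{From \cite[Theorem 2.1]{Liu}}]\label{thm:liu}
There is an absolute constant $C_0$ such that $p_0=\lceil C_0n\log^6n\rceil$
independent uniform strings satisfy
$\max_{\|\phi\|_2=1}\sum_j(\phi^*P_j\phi)^2\le3p_0/n$ with probability at least
$1/2$.
\end{theorem}

\subsection{Typical states}

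\begin{definition}[Random model]\label{def:model}
The strings $P_1,\dots,P_p$ are independent and uniform. Independently of them,
$U\in\K^{n\times r}$ is uniform among matrices with orthonormal columns
$u_1,\dots,u_r$. The rank satisfies $1\le r\le n^c$, where $c>0$ is a sufficiently
small absolute constant. A \emph{target} is any positive semidefinite
$\Xs\in\HH$ with the same range as $U$, and $\sigma$ denotes its smallest nonzero
eigenvalue.
\end{definition}

Write $\PU=UU^*$ and $\Pp=I-\PU$. The tangent space is
$T=\{Z\in\HH:\Pp Z\Pp=0\}$, with projector $\PT X=X-\Pp X\Pp$. Its dimension is
$d=2\nu rn+O(r^2)$, where $\nu=1$ for $\K=\C$ and $\nu=1/2$ for $\K=\R$. For
$Z\in T$ with $\|Z\|_F\le\sigma/2$, put
\begin{equation}\label{eq:gamma}
 \Gamma(Z)=\Pp ZU\,[U^*(\Xs+Z)U]^{-1}U^*Z\Pp,\qquad\text{so that}\quad
 \|\Gamma(Z)\|_*\le\|Z\|_F^2/\sigma .
\end{equation}
By Schur complements, $\Xs+Z+\Gamma(Z)$ is positive semidefinite of rank $r$.
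Every $X\in\HH$ of rank at most $r$ with $\|X-\Xs\|_F\le\sigma/2$ has this form,
with $Z=\PT(X-\Xs)$.

\subsection{Concentration}

If a real function $F$ of $U$ is $\ell$-Lipschitz in the Frobenius norm, then
\begin{equation}\label{eq:haar}
 \Pr\{|F-\E F|>t\}\le2\exp(-c_0nt^2/\ell^2)
\end{equation}
with $c_0>0$ absolute \cite[Chapter 5]{Meckes}. We also use the matrix Chernoff
bound \cite{Tropp}: if $m\times m$ matrices $0\preceq S_j\preceq tI$ are
independent and $\sum_j\E S_j\succeq bI$, then $\sum_jS_j\succeq\frac b2I$ except
with probability $m\,e^{-b/(8t)}$.

\section{The certificate}\label{sec:cert}

Fix $\alpha>2$ and let $p=\lfloor\alpha rn\rfloor$. Call a string \emph{inactive}
if it is the identity, or if it is imaginary and $\K=\R$. In this section and in
the proofs, inactive $P_j$ are replaced by the zero matrix. W.h.p.\ this leaves
$\A$ unchanged on $\HH$, because the identity is drawn with probability at most
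$p/n^2$. The adjoint is then $\A^*x=\sum_jx_jP_j$.

Let $\beta=\sqrt{\alpha-2}$, let $\lambda=L^{-6}$, and define
\begin{equation}\label{eq:cert}
 \Sigma=\PT\A^*\A\PT,\qquad W=\beta(\Sigma+\lambda)^{-1}\PU\in T,\qquad
 z=\A W,\qquad Y=\Pp(\A^*z)\Pp .
\end{equation}
The matrix $\A^*z/\beta$ has tangent part $\PU-\lambda W/\beta$, which is close to
$\PU$, and normal part $Y/\beta$. It is therefore an approximate dual certificate
for \eqref{eq:convex} when $\|Y\|<\beta$.

\begin{theorem}[Spectrum of the certificate]\label{thm:cert}
In the model of Definition~\ref{def:model}, with $p=\lfloor\alpha rn\rfloor$ and
$\alpha>2$ fixed, the following hold w.h.p.\ for each fixed real polynomial $g$.
\begin{enumerate}
\item[(a)] $\|z\|_2=1+o(1)$, $\tr W=1/\beta+o(1)$ and $\|W\|_F=O(1)$.
\item[(b)] $\|Y\|\le2+o(1)$ and $\tau(g(Y))=\int g\,d\mu_{\rm sc}+o(1)$.
\item[(c)] $\|\frac1n\A(g(Y))-\kappa z\|_2\le n^{-1/4}$ for a scalar
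 $\kappa=\int xg(x)\,d\mu_{\rm sc}(x)+o(1)$.
\item[(d)] $\|\A Z\|_2\ge L^{-4}\|Z\|_F$ for all $Z\in T$.
\end{enumerate}
\end{theorem}

By (b), the certificate is valid when $\beta>2$, that is, when $\alpha>6$. Part
(c) gives the converse. It says that the data of the low-rank matrix $\kappa W$ are
almost reproduced by $g(Y)/n$. If $\beta<2$ and $g$ is positive and concentrated
near the upper edge of the spectrum, then $g(Y)/n$ has the smaller trace.

\section{Recovery thresholds}

\begin{theorem}[Convex threshold]\label{thm:main}
Fix $\epsilon>0$ and assume the model of Definition~\ref{def:model}.
\begin{enumerate}
\item[(a)] If $p\ge(6+\epsilon)rn$, then w.h.p.\ every target $\Xs$ and every
$X\in\HH$ satisfy
\begin{equation}\label{eq:stable}
 \|X-\Xs\|_F\le L^6\Big(\|\A(X-\Xs)\|_2+\big(\|X\|_*-\|\Xs\|_*\big)_+\Big).
\end{equation}
In particular, $\Xs$ is the unique solution of \eqref{eq:convex}.
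\item[(b)] If $p\le(6-\epsilon)rn$, then w.h.p.\ for every target $\Xs$ there is
an $X\in\HH$ with
\[
 X\succeq0,\qquad \A X=\A\Xs,\qquad \tr X\le\tr\Xs-\sigma L^{-3}.
\]
In particular, every solution $\widehat X$ of \eqref{eq:convex}, with or without
the positivity constraint, has $\|\widehat X-\Xs\|_*\ge\sigma L^{-3}$.
\end{enumerate}
\end{theorem}

If $y$ is perturbed by noise of norm at most $\eta$ and the constraint is relaxed
to $\|\A X-y\|_2\le\eta$, then \eqref{eq:stable} bounds the error by $2L^6\eta$.
The threshold is the same over both fields because a real state has about half as
many parameters and is seen by about half of the strings.

\begin{corollary}[Uniqueness among density matrices]
Let $\tr\Xs=1$. In case (a), w.h.p.\ no other density matrix in $\HH$ has the data
of $\Xs$. In case (b), w.h.p.\ some density matrix of full rank has these data.
\end{corollary}
\begin{proof}
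The first claim follows from \eqref{eq:stable}. For the second, add
$(1-\tr X)I/n$ to the matrix in (b). W.h.p.\ all the $P_j$ are traceless, so the
data do not change.
\end{proof}

Some assumption on the state is necessary, as the following instance of the
obstruction in \cite{Gross} shows. Take $\Xs=e_0e_0^*$ and $p=O(n)$. W.h.p.\ fewer
than $q$ diagonal strings are drawn. They impose fewer than $q$ linear equations
on an index $k\in\mathbb F_2^q$, so some $e_ke_k^*$ with $k\ne0$ has the same data.
In particular, the rank-two R-RIP fails at this sample size.

We now turn to SVP. Let $\mathcal P_r$ be a best approximation of rank at most $r$
in $\HH$, and consider
\begin{equation}\label{eq:svp}
 X_{i+1}=\mathcal P_r\big(X_i-\mu\nabla f(X_i)\big),\qquad \mu=\tfrac12L^{-4}.
\end{equation}

\begin{theorem}[Local threshold for SVP]\label{thm:svp}
Assume the model of Definition~\ref{def:model}, with $y=\A\Xs$,
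$p=\lfloor\alpha rn\rfloor$ and $\alpha$ fixed. W.h.p.\ the following holds for
every target. If $\alpha>2$, then each $X_0\in\HH$ of rank $r$ with
$\|X_0-\Xs\|_F\le\sigma L^{-27}$ gives
\[
 \|X_i-\Xs\|_F\le2L^6(1-L^{-13})^i\,\|X_0-\Xs\|_F .
\]
If $\alpha<2$, then no bound $\|X_i-\Xs\|_F\le C\theta^i\|X_0-\Xs\|_F$ with
$\theta<1$ holds for all rank-$r$ starting points near $\Xs$.
\end{theorem}

\section{Application: tomography with factored iterates}

Above the convex threshold, a starting point for SVP can be found by the
Frank--Wolfe method. Each of its steps adds one rank-one term, built from an
extreme eigenvector of the gradient.

\begin{corollary}[Global recovery]
In the setting of Theorem~\ref{thm:svp}, let $\alpha>6$ and $\tr\Xs=1$. Run
$k=\lceil L^{69}/\sigma^2\rceil$ exact Frank--Wolfe steps for $f$ over the density
matrices in $\HH$, starting from any pure state. Apply $\mathcal P_r$ and continue
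with \eqref{eq:svp}. W.h.p.\ the iterates converge linearly to $\Xs$. All of them
have rank at most $k+1$.
\end{corollary}
\begin{proof}
With the standard step-sizes, Frank--Wolfe has objective error at most
$2C_f/(k+2)$ after $k$ steps \cite[Theorem 1]{Jaggi}. Here
$C_f=2\max\|\A(X-Z)\|_2^2$, the maximum being over pairs of density matrices, and
$C_f\le8L^2$ by Lemma~\ref{lem:unif} below. By \eqref{eq:stable}, the iterate is
within $4L^7/\sqrt k$ of $\Xs$. Truncation at most doubles this distance, so
Theorem~\ref{thm:svp} applies.
\end{proof}

For a typical pure state, $(6+\epsilon)n$ measurements therefore suffice for a
method whose iterates occupy $n\,\mathrm{polylog}(n)$ numbers in the factored form
of \cite{BCK}. We have not optimized the powers of $L$, and they are far too large
to predict running times.

\section{Conclusion}

For states with a uniformly random range and rank at most $n^c$, the sample size
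for convex recovery from Pauli measurements can be lowered to $(6+o(1))rn$ and no
further. Between $2rn$ and $6rn$ the convex program fails while the true state
still attracts SVP locally. This agrees with the behavior reported in \cite{BCK},
although our statements are asymptotic and concern exact projections. We have not
shown that SVP reaches its basin from a cold start in this window. That question,
and the threshold at larger rank, remain open.

\appendix
\section{Proofs}

We first show that the certificate is flat in the Pauli basis. We then remove one
measurement and use flatness to average over it, which yields
Theorem~\ref{thm:cert}. The two thresholds follow from that theorem by
deterministic arguments.

We write $x\prec t$, or $x=O_\prec(t)$, if $|x|\le L^Ct$ for large $n$, where $C$
is absolute. How large $n$ must be may depend on $\alpha$ and $g$. Only finitely
many exponents $C$ occur, and $c$ is chosen so that $L^C\le n^{1/100}$ for all of
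them when $n$ is large. Note that $p\prec n$. Lemmas
\ref{lem:flat}--\ref{lem:xi} are proved for both $\lambda=L^{-6}$ and
$\lambda=L^{-4}$.

The symbol $\E_P$ denotes the average over one uniform string $P$, set to zero if
inactive. By \eqref{eq:parseval},
\begin{equation}\label{eq:cov}
 \E_P[\tr(PX)\tr(PZ)]=\frac{\ip XZ}{n}-\frac{\tr X\,\tr Z}{n^2}\qquad(X,Z\in\HH).
\end{equation}

\subsection{Flatness}

For a list of strings, let $M=\max_{\|\phi\|_2=1}\sum_j(\phi^*P_j\phi)^2$. If
$M\le L^2$, then the spectral decomposition and duality give
\begin{equation}\label{eq:unif}
 \|\A X\|_2\le L\|X\|_*\quad(X\in\HH),\qquad \|\A^*x\|\le L\|x\|_2 .
\end{equation}

\begin{lemma}\label{lem:unif}
If $p\le\alpha rn$ with $\alpha>0$ fixed, then for large $n$ we have $M\le L^2-1$
with probability at least $1-n^{-9}$.
\end{lemma}
\begin{proof}
We use the stopping argument of Hoffmann-J{\o}rgensen. The quantity $M$ is monotone
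and subadditive in the list, and one string contributes at most $1$. Scan $p_0$
strings, closing a block whenever its value of $M$ exceeds $3p_0/n$. By
Theorem~\ref{thm:liu}, each further block is closed with conditional probability
at most $1/2$. Hence $M\le10q(3p_0/n+1)$ except with probability $n^{-10}$. At
most $r$ such lists cover the sample, so $M=O(r\log^7n)$ except with probability
$rn^{-10}$.
\end{proof}

Put $B=(I-\frac12\PU)WU$ and $V=[U\ B]$. Then $W=UB^*+BU^*=VJV^*$, where $J$
exchanges the two blocks of $r$ coordinates.

\begin{lemma}\label{lem:flat}
Fix a list satisfying \eqref{eq:unif} and a Lipschitz function $h:\R\to\R$. With
probability at least $1-n^{-10}$ over $U$, all strings $Q\ne I$ satisfy
\[
 \|V^*QV\|_F\prec n^{-1/2},\qquad \tau(Qh(Y))\prec n^{-1/2},
\]
and, if $\K=\C$, all strings $Q$ satisfy $\|V^TQV\|_F\prec n^{-1/2}$.
\end{lemma}
\begin{proof}
Move $U$ by $\delta$ in Frobenius norm. Then $\PU$ moves by at most $2\delta$, and
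$\PT X$ changes by a matrix of rank at most $4r$ and Frobenius norm at most
$4\delta\|X\|_F$. By \eqref{eq:unif}, the operator $\A\PT$ has norm at most
$L\sqrt{2r}$ and changes by $O_\prec(\delta)$. The resolvent identity now shows
that $W$, $V$ and $z=\A\PT W$ have Euclidean norms and Lipschitz constants
$\prec1$. By \eqref{eq:unif}, the same holds for $Y$ in operator norm. Since
$\|h(Y_1)-h(Y_2)\|_F\le\mathrm{Lip}(h)\|Y_1-Y_2\|_F$, the scalar $\tau(Qh(Y))$ has
Lipschitz constant $\prec1$, as do the entries of $V^*QV$ and $V^TQV$.

Each of these scalars has mean zero. Given $Q\ne I$, take a string that
anticommutes with $Q$, and multiply it by a phase to get a real orthogonal matrix
$O$. Conjugation by $O$ sends each $P_j$ to $\pm P_j$, so it commutes with
$\A^*\A$. The measure-preserving map $U\mapsto OU$ therefore sends $V$ to $OV$ and
$Y$ to $OYO^*$. It changes the signs of $V^*QV$ and $\tau(Qh(Y))$. If $\K=\C$, the
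map $U\mapsto\mathrm iU$ sends $V$ to $\mathrm iV$ and changes the sign of $V^TQV$.
Apply \eqref{eq:haar} to real and imaginary parts with $t=\ell n^{-1/2}\log n$,
and take a union bound.
\end{proof}

\begin{lemma}\label{lem:twirl}
On the event of Lemma~\ref{lem:flat}, the weight $w=\tr(PW)$ satisfies
$w\prec n^{-1/2}$ for every active $P$. For every complex matrix $X$,
\[
 \big\|\E_P[w^2PXP]-\E_P[w^2]\,\tau(X)I\big\|_F\prec n^{-2}\|X\|_F ,
\]
and, if $\K=\C$, also $\|\E_P[w^2P^TXP]\|_F\prec n^{-2}\|X\|_F$.
\end{lemma}
\begin{proof}
The first claim follows from $w=\tr(JV^*PV)$. Both averaged maps are diagonal in
the Pauli basis. We have $\chi(P,Q)\tr(PW)=\tr(PQWQ)$ and $\tr(P^TW)=\tr(PW^T)$.
If $\K=\R$, then $\tr(PW)=0$ for imaginary $P$. Hence, by \eqref{eq:parseval}, the
eigenvalues of the two maps at $Q$ are
\[
 \frac{\tr(WQWQ)}n-\frac{(\tr W)^2}{n^2}\qquad\text{and}\qquad
 \frac{\tr(W^TQWQ)}n-\frac{(\tr W)^2}{n^2}.
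\]
For $Q\ne I$, we have $\tr(WQWQ)=\tr\big((JV^*QV)^2\big)\prec n^{-1}$. For $\K=\C$
and every $Q$, we have $|\tr(W^TQWQ)|\le\|V^TQV\|_F^2\prec n^{-1}$.
\end{proof}

\subsection{Removing one measurement}

Let $R$ be the inverse of $\Sigma+\lambda$ on $T$. A prime marks a quantity
computed without the last string $P=P_p$, with all parameters unchanged. Let $\G$
be the event that $M'\le L^2-1$ and that the conclusions of Lemma~\ref{lem:flat}
hold for the shortened list, with $h(x)=\max\{-4,\min\{x,4\}\}^i$ for
$1\le i\le\deg g$. This event does not depend on $P$, and $\Pr(\G^c)\le n^{-8}$. On
$\G$, the full list satisfies \eqref{eq:unif} whatever $P$ is.

Put $a=\PT P$, $w=\tr(PW')$ and $\xi=\ip a{R'a}\ge0$. We have
$a=\mathcal J(PU)$ for the bounded real-linear map
\[
 \mathcal J(Z)=UZ^*+ZU^*-\tfrac12U(U^*Z+Z^*U)U^*\qquad(Z\in\K^{n\times r}).
\]
The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
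 z_p=\frac w{1+\xi},\qquad W=W'-z_pR'a,\qquad Y=Y'+z_pD,\qquad
 D=\Pp\big(P-\Psi(PU)\big)\Pp,
\end{equation}
where $\Psi=\A'^*\A'R'\mathcal J$ does not depend on $P$. On $\G$,
\begin{equation}\label{eq:small}
 \|\Psi(Z)\|\prec\|Z\|_F,\qquad\|D\|\prec1,\qquad
 |w|+\|W-W'\|_F+\|Y-Y'\|\prec n^{-1/2}.
\end{equation}
Even off $\G$, the quantities $\|W\|_F$, $\xi$ and $\tr R/n$ are $\prec1$. So is
$\|z\|_2$, because $\|z\|_2^2=\beta\tr W-\lambda\|W\|_F^2$.

Let $\gamma>0$ be the solution of
\begin{equation}\label{eq:fixed}
 \frac{\alpha\gamma}{1+\gamma}+\frac{\lambda\gamma}r=2 .
\end{equation}
Since $\lambda\to0$, we have $\gamma\to2/(\alpha-2)$.

\begin{lemma}\label{lem:xi}
Let $\hat\gamma=\tr R/(\nu n)$. Then $\E(\hat\gamma-\gamma)^2\prec n^{-1}$ and
$\E[\one_{P\ne0}(\xi-\gamma)^2]\prec n^{-1}$.
\end{lemma}
\begin{proof}
Condition on $U$ and the shortened list, and assume $\G$. For active $P$, the
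number $\xi$ is a real quadratic form in $PU$, so
\[
 \xi=\mathrm{Re}\sum_{s,t\le r}\big(u_s^*PK_{st}Pu_t+u_s^TP^T\tilde K_{st}Pu_t\big),
\]
where $\|K_{st}\|,\|\tilde K_{st}\|\prec1$, and $\tilde K_{st}=0$ if $\K=\R$.
Regard the right side as a function of a uniform string. The expansion
$u_s^*PKPu_t=\sum_Q\chi(P,Q)\tau(QK)\,u_s^*Qu_t$ shows that this term has variance
\[
 \sum_{Q\ne I}|\tau(QK)|^2|u_s^*Qu_t|^2\prec n^{-1}\tau(K^*K)\prec n^{-1}.
\]
In the same way, each term with a transpose has mean square $\prec n^{-1}$. Hence
$\E_P[\one_{P\ne0}(\xi-\xi_0)^2]\prec n^{-1}$ for some $\xi_0\prec1$ that does not
depend on $P$. By \eqref{eq:cov}, $\E_P\xi=\tr R'/n+O_\prec(n^{-2})$. Moreover,
$\Pr(P\ne0)=\nu+O(1/n)$ and $|\tr R-\tr R'|\le1/\lambda$. It follows that
$\xi_0=\hat\gamma+O_\prec(n^{-1/2})$, and so
\begin{equation}\label{eq:xihat}
 \E[\one_{P\ne0}(\xi-\hat\gamma)^2]\prec n^{-1}.
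\end{equation}
Let $\xi_j$ be the analogue of $\xi$ for the $j$-th string. Taking the trace of
$R(\Sigma+\lambda)$ on $T$ gives
\[
 \sum_j\frac{\xi_j}{1+\xi_j}+\lambda\tr R=d .
\]
Divide by $\nu rn$. By \eqref{eq:xihat} and the binomial law of the number of
active strings, $\hat\gamma$ solves \eqref{eq:fixed} up to an error of mean square
$\prec n^{-1}$. The left side of \eqref{eq:fixed} has derivative at least
$\lambda/r$. This proves the first claim, and \eqref{eq:xihat} gives the second.
\end{proof}

Write $\|X\|_{(s)}=(\tau|X|^s)^{1/s}$, and note that
$\|X\|_{(2)}\le\sqrt n\,\|X\|_{(1)}$. The next lemma shows that the response
$\Psi$ of the other coefficients to the new string is negligible.

\begin{lemma}\label{lem:response}
Let $Z_1,Z_2\in\HH$ not depend on $P$, with $Z_1U=Z_2U=0$. On $\G$,
\[
 \E_P[w^2\tau(PZ_1DZ_2)]=\E_P[w^2]\,\tau(Z_1)\tau(Z_2)
 +O_\prec\big(n^{-3/2}\|Z_1\|_{(2)}\|Z_2\|_{(1)}\big).
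\]
The same holds with $Z_1$ and $Z_2$ exchanged in the error term.
\end{lemma}
\begin{proof}
The claimed error is $O_\prec(n^{-3}\|Z_1\|_F\|Z_2\|_*)$. By
Lemma~\ref{lem:twirl}, the part $P$ of $D$ produces the main term within this
error. For the part $\Psi(PU)$, diagonalize $Z_2$. It then suffices to prove
\[
 \E_P\big[w^2\,\phi^*PZ_1\Psi(PU)\phi\big]\prec n^{-2}\|Z_1\|_F
\]
for each unit vector $\phi\in\K^n$ with $U^*\phi=0$. Splitting the real-linear map
$Z\mapsto\Psi(Z)\phi$ into linear and antilinear parts gives
\[
 \Psi(PU)\phi=\sum_{s\le r}\big(G_sPu_s+\tilde G_sP^T\bar u_s\big),
\]
where $\|G_s\|,\|\tilde G_s\|\prec1$, and $\tilde G_s=0$ if $\K=\R$. The average
therefore equals
\[
 \sum_{s\le r}\Big\{\tr\big(Z_1G_s\,\E_P[w^2Pu_s\phi^*P]\big)
 +\tr\big(Z_1\tilde G_s\,\E_P[w^2P^T\bar u_s\phi^*P]\big)\Big\}.
\]
Since $u_s\phi^*$ is traceless, Lemma~\ref{lem:twirl} bounds the Frobenius norms of
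both inner averages by $O_\prec(n^{-2})$. This proves the estimate. Finally,
$\tau(PZ_1DZ_2)$ is the complex conjugate of $\tau(PZ_2DZ_1)$, which gives the last
claim.
\end{proof}

Call a real function $F$ of $U$ and the list \emph{stable} if it is symmetric in
the strings, $F\prec1$ always, and $F-F'\prec n^{-1/2}$ on $\G$.

\begin{lemma}\label{lem:avg}
Let $F$ and $G$ be stable. Suppose that $F=\sum_jF_j$, where permuting the strings
permutes the $F_j$, and that
\[
 F_p\prec1,\qquad \E[\one_\G|F_p|]\prec n^{-1},\qquad
 \E\big[\one_\G\,|p\,\E_PF_p-G'|\big]\prec n^{-1/2}.
\]
Then $\E(F-G)^2\prec n^{-1/2}$.
\end{lemma}
\begin{proof}
By exchangeability, $\E(F-G)^2=\E[(F-G)(pF_p-G)]$. Restrict to $\G$, replace $F-G$
by $F'-G'$, and replace the remaining $G$ by $G'$. The total cost is
$O_\prec(n^{-1/2})$. What is left is $\E[\one_\G(F'-G')(p\,\E_PF_p-G')]$, which is
$\prec n^{-1/2}$.
\end{proof}

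\subsection{Proof of Theorem~\ref{thm:cert}}

\paragraph{Part (a).}
Put $v=\alpha r\|W\|_F^2/(1+\gamma)^2$. We apply Lemma~\ref{lem:avg} to the pairs
\begin{align*}
 F&=\sum_jz_j\tr(P_j\PU)=\beta r-\lambda\tr W, & G&=\alpha r\,\tr W/(1+\gamma),\\
 F&=\sum_jz_j^2=\beta\tr W-\lambda\|W\|_F^2, & G&=v .
\end{align*}
All four functions are stable by \eqref{eq:small}. On $\G$, both $z_p$ and
$\tr(P\PU)$ are $\prec n^{-1/2}$. By Lemma~\ref{lem:xi}, replacing $z_p$ by
$w/(1+\gamma)$ changes $\one_\G F_p$ by $O_\prec(n^{-3/2})$ in mean absolute value.
The last hypothesis of Lemma~\ref{lem:avg} then follows from \eqref{eq:cov}. So
$F=G+o(1)$ w.h.p.\ in both cases. Since $1+\gamma\to\alpha/\beta^2$, the first pair
gives $\tr W=1/\beta+o(1)$. The second gives $(1+O(\lambda))v=1+o(1)$. Thus
$v=1+o(1)$, and (a) follows.

\paragraph{Part (b).}
Set $Y^0=\Pp$ and $m_k=\tau(Y^k)$. Let $k_0=2\lceil\log^2n\rceil$ and fix
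$0\le k<k_0$. Since $k_0\le L$, the estimates below are uniform in $k$. Define
$\varrho=\max\{1,\|Y\|_{(k+1)}\}$ and $N=\varrho^{k+1}$. We apply
Lemma~\ref{lem:avg} to
\[
 F=\frac{m_{k+1}}N,\qquad F_j=\frac{z_j\tau(P_jY^k)}N,\qquad
 G=\frac vN\sum_{i+l=k-1}m_im_l .
\]
By H\"older's inequality, a product with $i\le k+1$ factors equal to $Y$ has
$\|\cdot\|_{(1)}$ norm at most $\varrho^i$ times the product of the operator norms
of its other factors. The same holds with primes. Hence $F,F_j,G\prec1$. On $\G$,
\eqref{eq:small} gives $N/N'=1+O_\prec(n^{-1/2})$ and
$m_i-m_i'\prec n^{-1/2}\varrho'^{\,i}$ for $i\le k+1$. So $F$ and $G$ are stable.

Expanding $(Y'+z_pD)^k$ on $\G$, we get
\begin{equation}\label{eq:expand}
 \tau(PY^k)=\tau(PY'^k)+z_p\sum_{i+l=k-1}\tau(PY'^iDY'^l)+O_\prec(N'/n).
\end{equation}
The sum is $\prec N'$, and by \eqref{eq:parseval},
\begin{equation}\label{eq:first}
 \E_P\,\tau(PY'^k)^2\le n^{-2}\|Y'^k\|_{(2)}^2\le N'^2/n .
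\end{equation}
Therefore $\E[\one_\G|F_p|]\prec n^{-1}$. Now replace $N$ by $N'$ and $\xi$ by
$\gamma$. By Lemma~\ref{lem:xi}, \eqref{eq:first} and Cauchy--Schwarz, $F_p$ equals
\[
 \frac{w\,\tau(PY'^k)}{(1+\gamma)N'}
 +\frac1{(1+\gamma)^2N'}\sum_{i+l=k-1}w^2\tau(PY'^iDY'^l)
\]
on $\G$, up to an error of mean absolute value $\prec n^{-3/2}$.

We average the two terms over $P$. Since $W'\in T$, we have $\ip{W'}{Y'^k}=0$, so by
\eqref{eq:cov} the first term averages to $O_\prec(n^{-2})$. For the second we use
Lemma~\ref{lem:response}, placing the norm $\|\cdot\|_{(2)}$ on the smaller power.
If $i\le l$, then $2i\le k+1$, so $\|Y'^i\|_{(2)}\|Y'^l\|_{(1)}\le N'$. Also
$p\,\E_Pw^2/(1+\gamma)^2=v'+O_\prec(1/n)$ by \eqref{eq:cov}. The second term thus
averages to $G'/p+O_\prec(n^{-3/2})$, and Lemma~\ref{lem:avg} applies.

By Markov's inequality and a union bound, w.h.p.\
\begin{equation}\label{eq:rec}
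 \Big|m_{k+1}-v\sum_{i+l=k-1}m_im_l\Big|\le n^{-1/5}\big(1+\tau|Y|^{k+1}\big)
 \qquad\text{for all }0\le k<k_0 .
\end{equation}
For $0\le t\le1/2$, let $S(t)=\sum_{k=0}^{k_0}|m_k|t^k$. For odd $k$, we have
$2t^k\tau|Y|^k\le t^{k-1}m_{k-1}+t^{k+1}m_{k+1}$. As $k_0$ is even, this gives
$\sum_{k=1}^{k_0}t^k\tau|Y|^k\le2S(t)$. Multiplying \eqref{eq:rec} by $t^{k+1}$ and
summing, we obtain
\[
 S(t)\le1+vt^2S(t)^2+n^{-1/5}\big(1+2S(t)\big).
\]
Fix $\delta>0$. Since $v=1+o(1)$, for large $n$ this inequality excludes $S(t)=2$
whenever $t\le1/(2+\delta)$. But $S$ is continuous and $S(0)\le1$, so
$S(1/(2+\delta))<2$. Consequently
\[
 \|Y\|\le(nm_{k_0})^{1/k_0}\le(2n)^{1/k_0}(2+\delta)=2+\delta+o(1).
\]
This proves the norm bound. Given that bound, \eqref{eq:rec} shows by induction
that each fixed $m_k$ converges to the solution of the Catalan recursion, which is
the $k$-th moment of $\mu_{\rm sc}$.

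\paragraph{Part (c).}
The constant term of $g$ contributes nothing, since $\A I=0$. Fix
$1\le k\le\deg g$ and put
\[
 e_j=\tau(P_jY^k)-z_j\sum_{i+l=k-1}m_im_l .
\]
If $P$ is inactive, then $e_p=0$. Assume $\G$ and $\|Y'\|\le4$, so that $N'=O(1)$,
and consider the terms of \eqref{eq:expand}. First,
$\E_P\tau(PY'^k)^2=O(n^{-2})$ by the first inequality in \eqref{eq:first}. Second,
for active $P$,
\[
 \tau(PY'^iPY'^l)-m_i'm_l'=\sum_{Q\ne I}\chi(P,Q)\,\tau(QY'^i)\,\tau(QY'^l).
\]
This has mean square $\prec n^{-1}$, because $\tau(QY'^i)\prec n^{-1/2}$. (For
$i=0$, use $|\tau(Q\Pp)|\le r/n$.) Third, $\Psi(PU)=\sum_{j<p}x_jP_j$ with
$\|x\|_2\prec1$. By Cauchy--Schwarz and \eqref{eq:parseval},
\[
 \E_P|\tau(PY'^i\Psi(PU)Y'^l)|^2\prec\sum_{j<p}\E_P|\tau(PY'^iP_jY'^l)|^2
 =O(p/n^2).
\]
Since $z_p\prec n^{-1/2}$ and $m_i-m_i'\prec n^{-1/2}$, we conclude that
$\E_Pe_p^2\prec n^{-2}$.

By a union bound, (b) and \eqref{eq:small}, w.h.p.\ the two assumptions hold for
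all $p$ choices of the removed string. Markov's inequality then gives
$\|e\|_2\le n^{-1/3}$ w.h.p. Finally,
$\sum_{i+l=k-1}m_im_l\to\int x^{k+1}d\mu_{\rm sc}$, and (c) follows by linearity.

\paragraph{Part (d).}
We begin with a fourth moment bound. By \eqref{eq:haar}, w.h.p.\
$(u_s^*Qu_s)^2=O(n^{-1}\log n)$ for all $s$ and all $Q\ne I$. For any vector $b$,
we have $|b^*Pu_s|^2=\frac1n\sum_Q\chi(P,Q)(b^*Qb)(u_s^*Qu_s)$, and therefore
\[
 \E_P|b^*Pu_s|^4\le n^{-2}\sum_Q(b^*Qb)^2(u_s^*Qu_s)^2=O(n^{-2}\log n)\,\|b\|_2^4 .
\]
A matrix $Z\in T$ with $\|Z\|_F=1$ can be written as
$\sum_s(u_sb_s^*+b_su_s^*)$ with $\sum_s\|b_s\|_2^2\le1$. By Minkowski's
inequality,
\begin{equation}\label{eq:fourth}
 \E_P\tr(PZ)^4=O(r^2n^{-2}\log n)\le L^2/n^2 .
\end{equation}

Split off the first $\lfloor(1+\alpha/2)rn\rfloor$ strings, and let $\Sigma_1$ be
their operator $\Sigma$. Lemma~\ref{lem:xi} with $\lambda=L^{-4}$ shows that
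w.h.p.\ the trace of $(\Sigma_1+L^{-4})^{-1}$ on $T$ is $O(n)$. Let $T_0\subset T$
be spanned by the eigenvectors of $\Sigma_1$ with eigenvalue at most $L^{-4}$. Then
$\dim T_0=O(nL^{-4})$.

For a fresh string $P$, let $a_0$ be its projection onto $T_0$. By \eqref{eq:cov}
and Markov's inequality, $\Pr\{\|a_0\|_F^2>1/L\}=O(L^{-3})$. By \eqref{eq:cov},
\eqref{eq:fourth} and Cauchy--Schwarz, every unit $Z\in T_0$ then satisfies
\[
 \E_P\big[\ip{a_0}Z^2\,\one\{\|a_0\|_F^2\le1/L\}\big]\ge(1-o(1))/n .
\]
There are at least $(\alpha/2-1)rn-1$ remaining strings. The matrix Chernoff bound,
applied to their truncated projections, shows that w.h.p.\
$\|\A Z\|_2\ge c_\alpha\|Z\|_F$ on $T_0$, for a constant $c_\alpha>0$.

Now write a unit $Z\in T$ as $Z_0+Z_1$, with $Z_0\in T_0$ and $Z_1\perp T_0$. If
$\|Z_1\|_F\ge L^{-2}$, then
$\|\A Z\|_2^2\ge\ip Z{\Sigma_1Z}\ge L^{-4}\|Z_1\|_F^2\ge L^{-8}$. Otherwise,
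$\|\A Z\|_2\ge c_\alpha\|Z_0\|_F-L\sqrt{2r}\,L^{-2}\ge c_\alpha/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Conclusion (a) is preserved when measurements are added, and conclusion (b) is
preserved when they are removed. We may therefore take
$p=\lfloor\alpha rn\rfloor$, with $\alpha=6+\epsilon$ in (a) and
$\alpha=\max\{3,6-\epsilon\}$ in (b). We work on the event where \eqref{eq:unif}
and Theorem~\ref{thm:cert} hold. This event does not depend on the target.

\paragraph{Part (a).}
This is the usual argument with an inexact certificate \cite{Gross}. Since
$\beta>2$, we have $\|Y\|/\beta\le1-\delta$ for a constant $\delta>0$. Write
$\Delta=X-\Xs=\Delta_T+\Delta_\perp$, with $\Delta_T=\PT\Delta$. Discarding the
off-diagonal blocks of $X$ does not increase its nuclear norm, so
\[
 \|X\|_*-\|\Xs\|_*\ge\ip{\PU}\Delta+\|\Delta_\perp\|_* .
\]
By \eqref{eq:cert},
\[
 \beta\ip{\PU}\Delta=\ip z{\A\Delta}-\ip Y{\Delta_\perp}+\lambda\ip W{\Delta_T}.
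\]
By Theorem~\ref{thm:cert}(d) and \eqref{eq:unif},
\begin{equation}\label{eq:DT}
 \|\Delta_T\|_F\le L^4\|\A\Delta\|_2+L^5\|\Delta_\perp\|_* .
\end{equation}
We have $\lambda L^5\|W\|_F=o(1)$ and $\|z\|_2/\beta\le1/2+o(1)$. The three
displays therefore give
\[
 \tfrac\delta2\|\Delta_\perp\|_*\le\|X\|_*-\|\Xs\|_*+\|\A\Delta\|_2 .
\]
Together with \eqref{eq:DT}, this proves \eqref{eq:stable} for large $n$.

\paragraph{Part (b).}
Now $\beta<2$. Choose $g(x)=1+(x+2)^{2m}$, with $m$ a constant so large that
$\int(x/\beta-1)g\,d\mu_{\rm sc}\ge2$. Put $t=\sigma L^{-3}$ and $Z=-t\kappa W$, so
that $\|Z\|_F=O(t)$, and let
\[
 X_1=\Xs+Z+\Gamma(Z)+\frac tn\,g(Y)\ \succeq\ \frac tn\,I .
\]
By Theorem~\ref{thm:cert}(c), \eqref{eq:gamma} and \eqref{eq:unif}, the discrepancy
$e=\A(X_1-\Xs)$ satisfies
\[
 \|e\|_2\le tn^{-1/4}+O(Lt^2/\sigma)=o(t/L).
\]
It vanishes at inactive strings and takes equal values at equal strings. Let
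$X_2=\frac1n\sum_je_jP_j$, where the sum takes each distinct active string once.
Then $\A X_2=e$, $\tr X_2=0$ and $\|X_2\|\le L\|e\|_2/n=o(t/n)$. Hence $X=X_1-X_2$
is positive semidefinite and has the same data as $\Xs$. Finally,
\[
 \tr X-\tr\Xs=t\big(\tau(g(Y))-\kappa\tr W\big)+O(t^2/\sigma)
 =-t\Big(\int(x/\beta-1)g\,d\mu_{\rm sc}+o(1)\Big)\le-t .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:svp}}

By \eqref{eq:unif}, $\|\A X\|_2\le L^2\|X\|_F$ whenever $X$ has rank at most $2r$.
The successor $X^+$ of an iterate $X$ minimizes
\[
 \Phi(\tilde X)=f(\tilde X)-\|\A(\tilde X-X)\|_2^2+L^4\|\tilde X-X\|_F^2
\]
over $\tilde X\in\HH$ of rank at most $r$. For all such $\tilde X$ it follows that
\begin{equation}\label{eq:descent}
 f(X^+)\le f(\tilde X)+L^4\|\tilde X-X\|_F^2,\qquad
 \|X^+-X\|_F\le2L^{-2}\sqrt{f(X)} ,
\end{equation}
where the second inequality comes from $\Phi(X^+)\le\Phi(X)$.

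Let $\alpha>2$ and suppose that $\|X-\Xs\|_F\le\sigma L^{-20}$. Write
$X=\Xs+Z+\Gamma(Z)$ and $s=\|\A Z\|_2$. By Theorem~\ref{thm:cert}(d),
$\|Z\|_F\le L^4s$, so $\|\Gamma(Z)\|_*\le L^{-16}s$. Hence
\[
 \sqrt{f(X)}=(1+O(L^{-15}))\,s,\qquad \|X-\Xs\|_F\le2L^4\sqrt{f(X)} .
\]
Take $\tilde X=\Xs+(1-t)Z+\Gamma((1-t)Z)$ with $t=L^{-12}$. Then
$f(\tilde X)=(1-2t+o(t))s^2$ and $L^4\|\tilde X-X\|_F^2\le(t+o(t))s^2$. By
\eqref{eq:descent},
\[
 f(X^+)\le(1-t/2)f(X),\qquad \|X^+-\Xs\|_F\le3L^4\sqrt{f(X)} .
\]
Since $\sqrt{f(X_0)}\le L^2\|X_0-\Xs\|_F\le\sigma L^{-25}$, induction keeps all
iterates within $\sigma L^{-20}$ of $\Xs$ and gives the stated rate.

Let $\alpha<2$. W.h.p.\ there are fewer than $d$ active strings, so $\A Z=0$ for
some $Z\in T$ with $\|Z\|_F=1$. Start from $X_0=\Xs+tZ+\Gamma(tZ)$ and let
$t\to0$ with $n$ fixed. Then $\sqrt{f(X_0)}=O(t^2)$. By \eqref{eq:descent}, $f$
does not increase along the iteration, and $\|X_i-X_0\|_F=O(it^2)$. Thus
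$\|X_i-\Xs\|_F/\|X_0-\Xs\|_F\to1$ for each fixed $i$, which rules out a bound of
the form $C\theta^i$. \qed

\end{document}
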